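\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
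\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\en}[1]{\|#1\|_{1,k}}
\newcommand{\Hsub}{H_{\mathrm{sub}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Classical additive Schwarz with weak absorption]{Classical additive Schwarz preconditioning for two-dimensional high-frequency Helmholtz problems with weak absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much absorption the classical additive Schwarz preconditioner (Dirichlet local problems, no partition of unity) needs for piecewise-linear finite-element approximations of $-\Delta u-(k^2+\ri\eps)u=f$, $\eps\le k^2$. We show that $\eps\ge Ck/\delta$ is enough, where $\delta$ is the overlap, however many wavelengths the subdomains contain. The setting is the impedance problem in a convex polygon. The subdomains are polygons with no features smaller than $\delta$, whose interior boundaries do not cross on the physical boundary. The fine mesh satisfies $(kh)^2\le c\eps/k^2$ and is graded within a wavelength of corners and cross points. We prove that the spectrum of the one-level preconditioned matrix lies close to the real interval $[1,\Lambda]$, where $\Lambda$ is the number of overlaps, and that weighted GMRES attains almost the Chebyshev rate of this interval after a delay of $O(1+\log(k^2/\eps))$ iterations. This holds although the field of values can contain the origin. The same is true for the two-level method, with $\Lambda+1$ in place of $\Lambda$, if the coarse mesh is no finer than the overlap. For a fixed decomposition, we also prove that the one-level preconditioner with $\eps=\mu k$, for any fixed $\mu>0$, gives a $k$-independent convergence rate for the pure Helmholtz problem. The main tool is a resolvent estimate, with no loss in $k$, for the non-self-adjoint transmission problem at a point where subdomain boundaries cross.
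\end{abstract}

\maketitle

\section{Introduction}

We study the iterative solution of piecewise-linear finite-element discretisations of
\begin{equation}\label{eq:bvp}
\left\{\begin{array}{rl}
-\Delta u-(k^2+\ri\eps)u&=f\quad\text{in }\Omega,\\
\partial u/\partial n-\ri ku&=g\quad\text{on }\Gamma,
\end{array}\right.
\end{equation}
where $\Omega\subset\R^2$ is a convex polygon with boundary $\Gamma$, $k\ge1$ and $0\le\eps\le k^2$. Let $A_\eps$ be the system matrix and let $A=A_0$. In shifted-Laplacian preconditioning \cite{EVO}, one preconditions $A$ by an approximate inverse $B_\eps^{-1}$ of $A_\eps$. Graham, Spence and Vainikko \cite{GSV} separated its analysis into two requirements:
\begin{itemize}
\item[(i)] $A_\eps^{-1}$ should precondition $A$ well;
\item[(ii)] $B_\eps^{-1}$ should precondition $A_\eps$ well.
\end{itemize}
Property (i) holds when $\eps/k$ is small \cite{GGS}. For the classical two-level additive Schwarz method, (ii) is proved in \cite{GSV} when $\eps\sim k^2$ and the subdomain and coarse mesh diameters are small multiples of $1/k$. These two ranges of $\eps$ are far apart.

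Later work narrowed the gap by changing the method, using impedance conditions in the local problems and a partition of unity to combine the local solutions. Dirichlet local problems reflect waves completely, and are generally regarded as unsuitable when the absorption is weak. Here we ask whether the method has to be changed at all:
\begin{quotation}
How much absorption does the unmodified additive Schwarz method need when the subdomains are many wavelengths across? Is there an $\eps$ for which it is provably a good preconditioner for $A$?
\end{quotation}

\subsection{Summary of main theoretical results}
We assume that the subdomains are resolved by a quasi-uniform triangulation of diameter $\delta$ (which makes the overlap at least of order $\delta$), that at most $\Lambda$ of them meet at any point, and that their interior boundaries do not cross on $\Gamma$ (Assumption \ref{ass:dd}). Their number and size are arbitrary, and cross points inside $\Omega$ are allowed. Our conditions on the parameters are
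\begin{equation}\label{eq:cond}
\eps\ \ge\ C_1\frac k\delta\qquad\text{and}\qquad (kh_s)^2\ \le\ c_1\frac{\eps}{k^2}.
\end{equation}
Here $h_s$, defined in \eqref{eq:hs}, is comparable to the fine mesh diameter $h$ if the mesh is graded within a wavelength of corners and cross points. When $\eps\sim k$, the second condition is the usual requirement $h\lesssim k^{-3/2}$ for avoiding pollution.

Theorem \ref{thm:main} shows that, under \eqref{eq:cond}, the spectrum of the one-level preconditioned matrix lies in any prescribed neighbourhood of $[1,\Lambda]$, and that the resolvent is $O(k^2/\eps)$ outside it. Consequently (Corollary \ref{cor:gmres}), given any $\rho>(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, the constants in \eqref{eq:cond} can be chosen so that the residuals of GMRES in the energy inner product satisfy
\[
\|\br^m\|_{D_k}\ \lesssim\ \frac{k^2}{\eps}\,\rho^m\,\|\br^0\|_{D_k}.
\]
For overlapping squares, any $\rho>1/3$ is allowed. The factor $k^2/\eps$ disappears for $L^2$ data and zero initial guess, if the residual is compared with the a priori bound on the solution. The spectral statement and the displayed estimate also hold for the two-level method, with $\Lambda+1$ in place of $\Lambda$, when the coarse elements have diameter $\gtrsim\delta$.

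Theorem \ref{thm:pure} concerns the pure Helmholtz matrix $A$. For a fixed decomposition, any fixed $\mu>0$, large $k$ and small $h_s^2k^3$, the one-level preconditioner with $\eps=\mu k$ gives a GMRES convergence factor $\rho<1$ independent of $k$ and $h$. Thus $O(\log k)$ iterations reduce any initial residual by a fixed factor. In this setting, therefore, the gap between (i) and (ii) can be closed without altering the preconditioner.

In \S\ref{sec:sharp} we show that, for generous overlap, the order $k/\delta$ in \eqref{eq:cond} cannot be lowered in our one-level error estimate. We also show that the field of values can contain the origin under \eqref{eq:cond}, so the approach of \cite{GSV} cannot yield these results.

The theory is restricted to two dimensions and constant wave speed. It does not cover subdomain boundaries that are jagged on the scale of the fine mesh. The constants $C_1$, $c_1$ and the grading exponent $s$ are not explicit, and the rate in Theorem \ref{thm:pure} depends on the decomposition.

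\subsection{How the theoretical results were obtained}
We write the resolvent equation of the preconditioned operator, at a complex point $\lambda$, as a system for all the local solutions at once. (Product-space formulations are standard in Schwarz theory; see \cite{GO}.) All components solve the same Helmholtz equation, and $\lambda$ enters only through transmission conditions on the subdomain boundaries. These conditions need not dissipate energy, so there is no direct energy estimate.

When $\eps\delta/k$ is large, the problem can be localised by a commutator estimate, as in \cite{GSZ}. Away from cross points, it then splits into scalar problems. At a cross point we separate variables (Theorem \ref{thm:cone}). The angular operator is not self-adjoint, but we show that the square roots of its eigenvalues lie in a half-strip. On this half-strip, Hankel transforms of complex order are uniformly bounded. The result is the same $O(1/\eps)$ bound as for a self-adjoint problem. It is essential for Theorem \ref{thm:pure} that nothing is lost here: uniform boundedness and analyticity in $\lambda$ allow an estimate on the negative real axis to be extended to a $k$-independent neighbourhood of it.

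Several ingredients are known. Separation of variables through a functional calculus for the angular operator goes back to \cite{CT}, and it has been used for wedges with equal wavenumbers on both sides in \cite{KOD}. Bessel operators of complex order are studied in \cite{BDG}. We pass to finite elements by the elliptic-projection argument of \cite{FW}, and from resolvents to GMRES by the contour-integral bound described in \cite{TE}.

\subsection{Literature review}
The closest earlier results are in \cite{GSV} and \cite{GSZ}. The analysis in \cite{GSV}, which builds on \cite{CW}, requires $k\Hsub\lesssim\eps/k^2$ and $kH\lesssim(\eps/k^2)^3$, where $\Hsub$ and $H$ are the subdomain and coarse mesh diameters. However, Table 1 of \cite{GSV} shows between 18 and 23 iterations for $\eps=k^2$, $\delta\sim H=k^{-0.8}$ and $10\le k\le100$, whereas Table 2 shows rapid growth for $\eps=k$ on the same meshes. In the first case $\eps\delta/k\to\infty$ and in the second $\eps\delta/k\to0$, which is consistent with \eqref{eq:cond}. The discrepancy between the existing theory and practice is noted in the recent survey \cite{DJNT}.

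A threshold of the same type as ours is obtained in \cite{GSZ}, and extended in \cite{GGS21}, for the method with impedance local problems and a partition of unity. There the preconditioned matrix is uniformly bounded and its field of values avoids the origin. As \cite{GSZ} points out, no conclusion for $A$ follows, because (i) needs $\eps/k$ small and (ii) needs it large. Convergence results without absorption are available for Schwarz methods with impedance \cite{GGGLS} or PML \cite{GGGLS2} transmission conditions. They are also available for two-level methods whose coarse space resolves the waves; see \cite{GS,GST,CDFGL} and the references therein. We know of no earlier $k$-robust convergence theory for the classical method with large subdomains and $\eps\ll k^2$.

\section{Variational formulation}\label{sec:var}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add a subscript $\Gamma$ for $L^2(\Gamma)$. Let $(u,v)_{1,k}=(\nabla u,\nabla v)+k^2(u,v)$, and let $z^2=k^2+\ri\eps$ with $\Re z>0$. The weak form of \eqref{eq:bvp} is
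\[
a_\eps(u,v):=(\nabla u,\nabla v)-z^2(u,v)-\ri k(u,v)_\Gamma=(f,v)+(g,v)_\Gamma\quad\text{for all }v\in H^1(\Omega),
\]
and we put $a=a_0$. The notation $\lesssim$ and $\sim$ hides constants that depend only on $\Omega$, on $\Lambda$, on the mesh regularity constants of \S\ref{sec:dd}, and on parameters declared to be fixed. The trace inequality
\begin{equation}\label{eq:trace}
\kappa\|v\|_\Gamma^2\lesssim\|v\|_{1,\kappa}^2\qquad(\kappa\ge1)
\end{equation}
gives $|a_\eps(u,v)|\lesssim\en u\en v$.

For $\eps>0$, let $X=L^2(\Omega)\times L^2(\Gamma)$. We regard $H^1(\Omega)$ as a subspace of $X$ through $v\mapsto(v,v|_\Gamma)$, and define
\[
(u,v)_\eps:=\eps(u,v)+k(u,v)_\Gamma,\qquad \tn v^2:=\|v\|_\eps^2+\frac{\eps}{k^2}\|\nabla v\|^2 .
\]
Then $\|v\|_\eps^2=-\Im a_\eps(v,v)$ and
\begin{equation}\label{eq:norms}
\frac{\sqrt\eps}{k}\en v\le\tn v\lesssim\en v .
\end{equation}
The next two lemmas also hold when $\Omega$ is replaced by $\R^2$ or by its tangent cone at a boundary point.

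\begin{lemma}[Coercivity; cf.\ {\cite[Lemma 2.4]{GSV}}]\label{lem:coer}
On any closed subspace of $H^1(\Omega)$, the problem $a_\eps(u,v)=(F,v)_\eps$, with $F\in X$, has a unique solution, and $\tn u\le3\|F\|_\eps$.
\end{lemma}
\begin{proof}
We have $\tn v^2=\|v\|_\eps^2+\eps\|v\|^2+\eps k^{-2}\Re a_\eps(v,v)\le3|a_\eps(v,v)|$. Now apply the Lax--Milgram lemma.
\end{proof}

\begin{lemma}[Commutator]\label{lem:comm}
Let $k\delta\ge1$, and let $\chi$ be real-valued with $|D^j\chi|\lesssim\delta^{-j}$ for $j\le2$. Then
\[
|a_\eps(\chi u,w)-a_\eps(u,\chi w)|\lesssim\frac{k}{\eps\delta}\min\big\{\tn u\,\|w\|_\eps,\ \|u\|_\eps\tn w\big\},
\]
where the norms may be taken over the support of $\chi$.
\end{lemma}
\begin{proof}
The difference equals
\[
(u\nabla\chi,\nabla w)-(\nabla u,w\nabla\chi)=-(2\nabla\chi\cdot\nabla u+u\Delta\chi,w)+(u\,\partial_n\chi,w)_\Gamma .
\]
This is $\lesssim\big(\frac k{\eps\delta}+\frac1{\eps\delta^2}+\frac1{k\delta}\big)\tn u\|w\|_\eps$, and the first term in the bracket is the largest. The other bound follows by exchanging $u$ and $w$.
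\end{proof}

For the problem without absorption we use the following result.

\begin{theorem}[{\cite[Proposition 8.1.4]{Me}}]\label{thm:melenk}
If $\Omega$ is a convex polygon, $\eps=0$ and $k\ge1$, then \eqref{eq:bvp} has a unique solution, and $\en u\lesssim\|f\|+\|g\|_\Gamma$.
\end{theorem}

\section{Domain Decomposition}\label{sec:dd}

Let $\Omega_1,\dots,\Omega_N$ be relatively open subsets of $\overline\Omega$ that cover $\overline\Omega$, and let $\Hsub$ be their largest diameter. Let $\Sigma=\bigcup_\ell(\overline{\Omega_\ell}\setminus\Omega_\ell)$ be the union of their interior boundaries, and let $L(x)=\#\{\ell:x\in\Omega_\ell\}$.

\begin{assumption}\label{ass:dd}\
\begin{itemize}
\item[(a)] There is a conforming shape-regular triangulation $\cT^\delta$ of $\Omega$, all of whose elements have diameter $\sim\delta$, such that each $\Omega_\ell$ is the relative interior of a union of closed elements.
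\item[(b)] No point belongs to more than $\Lambda$ of the sets $\overline{\Omega_\ell}$, where $\Lambda\ge2$.
\item[(c)] At most one of the edges of $\cT^\delta$ that make up $\Sigma$ ends at any given point of $\Gamma$.
\end{itemize}
\end{assumption}

The mesh $\cT^\delta$ is used only in the analysis. As an example, divide the unit square into equal squares of side at least $3\delta$ and extend each by $\delta$ in every direction. Then the assumption holds with $\Lambda=4$.

The \emph{star} of a vertex $p$ of $\cT^\delta$ is the set where its hat function is positive. The hat functions have Lipschitz constant $\lesssim1/\delta$, and at every point one of them is at least $1/3$. So there are smooth real functions $\chi_p$, compactly supported in the stars, with $\sum_p\chi_p^2=1$ and $|D^j\chi_p|\lesssim\delta^{-j}$ for $j\le2$. Assign each vertex to one subdomain containing it; that subdomain then contains its star. Summing $\chi_p^2$ over the vertices assigned to $\Omega_\ell$ gives a partition of unity $\{\psi_\ell\}$, subordinate to $\{\Omega_\ell\}$, with the same derivative bounds.

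The fine mesh $\cT^h$ is conforming and shape-regular with diameter $h$, and each $\overline{\Omega_\ell}$ is a union of its elements. Let $\cV^h$ be the space of continuous piecewise-linear functions on $\cT^h$, with nodal interpolant $I^h$, and set
\[
\cV_\ell=\{v\in H^1(\Omega):v=0\text{ a.e. outside }\Omega_\ell\},\qquad\cV_\ell^h=\cV_\ell\cap\cV^h .
\]
Let $\cP$ be the set of points of $\Sigma\cup\Gamma$ near which $\Sigma\cup\Gamma$ is not a single straight line. These points are vertices of $\cT^\delta$. For $0<s<1$ we define
\begin{equation}\label{eq:hs}
\omega(x):=\min\{1,k\dist(x,\cP)\},\qquad h_s:=\max_{\tau\in\cT^h}\|\omega^{s-1}\|_{L^2(\tau)} .
\end{equation}

\begin{remark}[The size of $h_s$]
We always have $h\lesssim h_s$. Fix $s$ and suppose that $kh\le1\le k\delta$. Integration in polar coordinates gives $kh_s\lesssim(kh)^s$ on any mesh, so sufficiently fine uniform meshes satisfy \eqref{eq:cond}. It also gives $h_s\sim h$ if $\operatorname{diam}\tau\lesssim h(\max_\tau\omega)^{1-s}$ for all $\tau$. This standard grading adds $O((kh)^{-2})$ elements near each point of $\cP$, so the total number of elements remains $O(h^{-2})$.
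\end{remark}

For the two-level method we also use a conforming shape-regular coarse mesh whose elements have diameter $\gtrsim\delta$ and are unions of fine elements. Its piecewise-linear space is $\cV^H\subset\cV^h$. Let $R_\ell^T$ and $R_H^T$ be the matrices of the inclusions of $\cV_\ell^h$ and $\cV^H$ in $\cV^h$, in the nodal bases. The classical preconditioners are
\begin{equation}\label{eq:B}
B_{\eps,1}^{-1}:=\sum_{\ell=1}^NR_\ell^T(R_\ell A_\eps R_\ell^T)^{-1}R_\ell,\qquad
B_{\eps,2}^{-1}:=R_H^T(R_HA_\eps R_H^T)^{-1}R_H+B_{\eps,1}^{-1}.
\end{equation}
Define $Q_{\eps,\ell}:H^1(\Omega)\to\cV_\ell^h$ by $a_\eps(Q_{\eps,\ell}v,w)=a_\eps(v,w)$ for all $w\in\cV_\ell^h$. Define $Q_{\eps,H}$ in the same way using $\cV^H$, and put $Q_\eps=\sum_{\ell=1}^NQ_{\eps,\ell}$. On $\cV^h$, the operators $Q_\eps$ and $Q_{\eps,H}+Q_\eps$ have the matrices $B_{\eps,1}^{-1}A_\eps$ and $B_{\eps,2}^{-1}A_\eps$ \cite[\S5]{GSV}.

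\section{Theory of Additive Schwarz Methods}\label{sec:theory}

In this section $\eps>0$, the number $\gamma\in(0,1)$ is fixed, and $\lambda$ belongs to
\[
\mathcal Z:=\{\lambda\in\C:\dist(\lambda,[1,\Lambda])\ge\gamma\}\cup\{\infty\},
\]
which is a compact subset of the Riemann sphere. We put $\zeta=1/(\lambda-1)$. All estimates are uniform in $\lambda\in\mathcal Z$. Condition \eqref{eq:cond} implies $k\delta\ge C_1$ and, if $c_1$ is small, $kh\le1$.

We work in the spaces
\[
\bV=H^1(\Omega)\times\cV_1\times\dots\times\cV_N,\qquad \bV^h=\cV^h\times\cV_1^h\times\dots\times\cV_N^h,\qquad\bX=X^{N+1},
\]
with norms obtained by summing the squared norms of the components. For $U=(u_0,\dots,u_N)$ and $W=(w_0,\dots,w_N)$, let
\begin{equation}\label{eq:c}
c_\lambda(U,W):=a_\eps\Big((1+\zeta)u_0-\zeta\sum_{\ell=1}^Nu_\ell,\,w_0\Big)+\sum_{\ell=1}^Na_\eps(u_\ell-u_0,w_\ell).
\end{equation}
Thus, with $\one$ denoting a column of ones,
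\[
c_\lambda(U,W)=\sum_{i,j=0}^NK_{ij}\,a_\eps(u_j,w_i),\qquad K=\begin{pmatrix}1+\zeta&-\zeta\one^T\\-\one&I\end{pmatrix}.
\]
At most $\Lambda+1$ components are non-zero at any point, so $|c_\lambda(U,W)|\lesssim\en U\en W$. If $v,b\in\cV^h$ and $(\lambda-Q_\eps)v=b$, then, since $1+\zeta=\lambda\zeta$,
\begin{equation}\label{eq:link}
U=(v,Q_{\eps,1}v,\dots,Q_{\eps,N}v)\quad\text{satisfies}\quad c_\lambda(U,W)=\zeta\,a_\eps(b,w_0)\quad\text{for all }W\in\bV^h .
\end{equation}
Our aim is to show that $c_\lambda$ has the property that Lemma \ref{lem:coer} gives for $a_\eps$.

\begin{definition}
A sesquilinear form $d$ is \emph{stable} on $\bV$ if, for every $F\in\bX$, there is a unique $U\in\bV$ with $d(U,W)=(F,W)_\eps$ for all $W\in\bV$, and $\tn U\lesssim\|F\|_\eps$. Stability on $\bV^h$ is defined in the same way.
\end{definition}

By the Riesz theorem, stability applies to every right-hand side that is bounded by a multiple of $\|W\|_\eps$.

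We first simplify $K$ near a point $p\in\overline\Omega$. Let
\[
\cI=\{0\}\cup\{\ell:p\in\Omega_\ell\},\qquad\cJ=\{\ell:p\in\overline{\Omega_\ell}\setminus\Omega_\ell\},
\]
and let $K^p$ be the principal submatrix of $K$ with these indices, partitioned accordingly.

\begin{lemma}[Local elimination]\label{lem:elim}
There are block upper triangular matrices $P$ and $P'$, whose $(\cJ,\cJ)$ blocks are multiples of the identity, such that $P,P'$ and their inverses have norm $\lesssim1$ and $P'^*K^pP=\diag(I,M)$, where
\begin{equation}\label{eq:M}
|M|\lesssim1\qquad\text{and}\qquad\Re(\xi^*M\xi)\gtrsim|\xi|^2\quad\text{for all }\xi .
\end{equation}
\end{lemma}
\begin{proof}
Let $q=L(p)$ and $n=\#\cJ$, so that $1\le q\le q+n\le\Lambda$. We have $\det K_{\cI\cI}=(\lambda-q)/(\lambda-1)$. Hence $K_{\cI\cI}^{-1}$ is bounded, and its $(0,0)$ entry is $(\lambda-1)/(\lambda-q)$. The Schur complement is therefore
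\[
M_0=I-K_{\cJ\cI}K_{\cI\cI}^{-1}K_{\cI\cJ}=I-(\lambda-q)^{-1}\one\one^T .
\]
This matrix is normal, and its eigenvalues belong to $\{1,(\lambda-q-n)/(\lambda-q)\}$. As $\lambda$ ranges over $\mathcal Z$, they stay in a compact subset of $\C\setminus(-\infty,0]$. So $M=e^{\ri\varphi}M_0$ satisfies \eqref{eq:M} for a suitable real $\varphi$. Take
\[
P=\begin{pmatrix}K_{\cI\cI}^{-1}&-K_{\cI\cI}^{-1}K_{\cI\cJ}\\0&I\end{pmatrix},\qquad
P'^*=\begin{pmatrix}I&0\\-e^{\ri\varphi}K_{\cJ\cI}K_{\cI\cI}^{-1}&e^{\ri\varphi}I\end{pmatrix}.\qedhere
\]
\end{proof}

\begin{remark}[Simple points]\label{rem:simple}
Near $p$, the components of $U\in\bV$ with indices in $\cI$ are unconstrained, and those with indices outside $\cI\cup\cJ$ vanish. The substitutions $U=P\widetilde U$ and $W=P'\widetilde W$ therefore preserve the support constraints, and they give a scalar problem for each component in $\cI$.

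Call $p$ \emph{simple} if, near $p$, the sets $\Omega_\ell$ with $\ell\in\cJ$ are pairwise equal or disjoint. Components with disjoint supports do not interact. A group of components with the same support is decoupled by the corresponding principal submatrix of $M$, which has a bounded inverse by \eqref{eq:M}. So, at a simple point, a bounded change of variables with bounded inverse reduces the whole system to scalar problems. Points outside $\cP$ are simple, and by Assumption \ref{ass:dd}(c) so are all points of $\Gamma$.
\end{remark}

The next three results treat the remaining points. Divide the unit circle at nodes $\theta_1,\dots,\theta_J$, $J\ge3$, into arcs of length $\gtrsim1$. Let each of $Y_1,\dots,Y_n$, $n\le\Lambda$, be a union of some, but not all, of these arcs, and let $M$ be any $n\times n$ matrix satisfying \eqref{eq:M}. In polar coordinates, let
\[
\bW=\{U\in H^1(\R^2;\C^n):\ u_j(r,\theta)=0\text{ for a.e. }(r,\theta)\text{ with }\theta\notin Y_j\}.
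\]

We begin with the radial problem. Let $L_r^2=L^2((0,\infty),r\,dr)$, with inner product $(\cdot,\cdot)_r$, and let $\cW=\{u:u,u',u/r\in L_r^2\}$. The operators in the next lemma are those studied in \cite{BDG}. We give a proof because we need uniformity in $\Re\nu$.

\begin{lemma}[Radial problem]\label{lem:radial}
There is a holomorphic family of bounded operators $G_\nu:L_r^2\to\cW$, $\Re\nu>0$, such that $u=G_\nu g$ satisfies
\begin{equation}\label{eq:radial}
(u',w')_r+\nu^2(u/r,w/r)_r-z^2(u,w)_r=(g,w)_r\quad\text{for all }w\in\cW,
\end{equation}
and $\|G_\nu\|_{L_r^2\to L_r^2}\le e^{\pi|\Im\nu|}/\eps$. For fixed $k$ and $\eps$, the norm $\|G_\nu\|_{L_r^2\to\cW}$ is bounded on each half-strip $\Re\nu\ge\alpha>0$, $|\Im\nu|\le\beta$.
\end{lemma}
\begin{proof}
First replace $z^2$ by $-1$. For $w=u$, the real part of $\bar\nu/|\nu|$ times the left-hand side of \eqref{eq:radial} is
\[
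\frac{\Re\nu}{|\nu|}\big(\|u'\|_r^2+|\nu|^2\|u/r\|_r^2+\|u\|_r^2\big).
\]
So this problem has a solution operator $G_\nu^+:L_r^2\to\cW$, which is holomorphic in $\nu$ and bounded on half-strips.

For real $\nu>0$, it is classical that $G_\nu^+=\mathsf H_\nu(r^2+1)^{-1}\mathsf H_\nu$, where $\mathsf H_\nu g(r)=\int_0^\infty J_\nu(rr')g(r')r'\,dr'$ is the Hankel transform. The Mellin transform, which is unitary, expands $L_r^2$ in the functions $r^{-1+\ri t}$, $t\in\R$. By \cite[(10.22.43)]{DLMF}, in this representation $\mathsf H_\nu$ is given by
\[
r^{-1+\ri t}\mapsto m_\nu(t)\,r^{-1-\ri t},\qquad m_\nu(t)=2^{\ri t}\,\frac{\Gamma((\nu+1+\ri t)/2)}{\Gamma((\nu+1-\ri t)/2)},
\]
where, in this proof only, $\Gamma$ is the gamma function. We use this formula to define $\mathsf H_\nu$ for $\Re\nu>0$. For $x\ge1/2$ and real $y$,
\[
\Big|\frac{d}{dy}\log|\Gamma(x+\ri y)|\Big|=\sum_{j\ge0}\frac{|y|}{(j+x)^2+y^2}\le\frac\pi2\tanh\pi|y|\le\frac\pi2 .
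\]
Since $|\Gamma(x+\ri y)|$ is even in $y$, it follows that $|m_\nu(t)|\le e^{\pi|\Im\nu|/2}$. Thus $\mathsf H_\nu$ is a holomorphic family with $\|\mathsf H_\nu\|\le e^{\pi|\Im\nu|/2}$, and $\mathsf H_\nu^2=I$ because $m_\nu(t)m_\nu(-t)=1$. By analytic continuation, the formula for $G_\nu^+$ holds for all $\Re\nu>0$.

Now put $G_\nu=\mathsf H_\nu(r^2-z^2)^{-1}\mathsf H_\nu$. The $L_r^2$ bound follows from $|r^2-z^2|\ge\eps$. The other assertions follow from the identity $G_\nu=G_\nu^+(I+(1+z^2)G_\nu)$.
\end{proof}

For the angular problem, let $\cH$ consist of the functions in $L^2(S^1;\C^n)$ whose $j$th component vanishes outside $Y_j$. Let $\cY=\cH\cap H^1(S^1;\C^n)$, and let $\cY_D$ consist of the functions in $\cY$ that vanish at all nodes. In the next lemma, inner products are those of $L^2(S^1;\C^n)$. Define an operator $T$ in $\cH$ by
\[
T\phi=f\quad\Longleftrightarrow\quad\phi\in\cY\ \text{ and }\ (M\phi',\psi')=(Mf,\psi)\ \text{ for all }\psi\in\cY .
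\]
Define $T_D$ in the same way, with $\cY_D$ and $I$ in place of $\cY$ and $M$; this is the self-adjoint Dirichlet Laplacian on the arcs. Every component of $\phi\in\cY$ vanishes on an arc, so $\|\phi\|\lesssim\|\phi'\|$. Hence both operators have compact inverses.

\begin{lemma}[Angular problem]\label{lem:angular}
There are $\alpha,\beta\sim1$ with the following properties, where $\cD=\{\nu:\Re\nu>\alpha,\ |\Im\nu|<\beta\}$.
\begin{itemize}
\item[(a)] If $\Re\nu\ge0$ and $\nu\notin\cD$, then $\|(\nu^2-T)^{-1}\|+\|(\nu^2-T_D)^{-1}\|\lesssim1$.
\item[(b)] If $|\Im\nu|=\beta$, then
\[
\Theta_\nu:=(\nu^2-T)^{-1}-(\nu^2-T_D)^{-1}=-\cE_\nu N_\nu\cE_{\bar\nu}^*M,
\]
where $\cE_\nu:\C^{nJ}\to L^2(S^1;\C^n)$, $|N_\nu|\lesssim|\nu|^{-1}$, and
\begin{equation}\label{eq:square}
\int_{|\Im\nu|=\beta}|\cE_\nu^*f|^2\,|d\nu|\lesssim\|f\|^2\quad\text{for all }f\in L^2(S^1;\C^n).
\end{equation}
\end{itemize}
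\end{lemma}
\begin{proof}
Put $t_\nu(\phi,\psi)=(M\phi',\psi')-\nu^2(M\phi,\psi)$, and suppose first that $|\Im\nu|\ge\beta\ge1$. Given nodal values $\xi=(\xi_1,\dots,\xi_J)$, $\xi_i\in\C^n$, define $\cE_\nu\xi$ on the arc $[\theta_i,\theta_{i+1}]$, of length $l$, by
\[
\cE_\nu\xi(\theta_i+x)=\xi_i\frac{\sin\nu(l-x)}{\sin\nu l}+\xi_{i+1}\frac{\sin\nu x}{\sin\nu l}.
\]
Both quotients are bounded by $\coth\beta l$, so $\|\cE_\nu\|\lesssim1$. Let $\Xi$ be the space of nodal values of functions in $\cY$. Then $\cE_\nu\Xi\subset\cY$ and $\cY=\cY_D\oplus\cE_{\bar\nu}\Xi$. Integration by parts on each arc gives
\[
t_\nu(\cE_\nu\xi,\psi)=0=t_\nu(\psi,\cE_{\bar\nu}\xi')\quad\text{for all }\psi\in\cY_D .
\]
It also shows that the contribution of the arc to $t_\nu(\cE_\nu\xi,\cE_{\bar\nu}\xi')$ is
\[
\nu\cot(\nu l)\big(\xi_i'^*M\xi_i+\xi_{i+1}'^*M\xi_{i+1}\big)-\frac{\nu}{\sin\nu l}\big(\xi_{i+1}'^*M\xi_i+\xi_i'^*M\xi_{i+1}\big).
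\]
For $\pm\Im\nu\ge\beta$ we have $|\cot\nu l\pm\ri|\le|\sin\nu l|^{-1}\le(\sinh\beta l)^{-1}$. Therefore, for some $c\gtrsim1$,
\[
t_\nu(\cE_\nu\xi,\cE_{\bar\nu}\xi)=\mp2\ri\nu\sum_i\xi_i^*M\xi_i+O\big(|\nu|e^{-c\beta}|\xi|^2\big).
\]
By \eqref{eq:M}, we can fix $\beta$ so that this has modulus $\gtrsim|\nu||\xi|^2$. Then, for $f\in\cH$, there is a unique $\xi\in\Xi$ with $t_\nu(\cE_\nu\xi,\cE_{\bar\nu}\xi')=(Mf,\cE_{\bar\nu}\xi')$ for all $\xi'\in\Xi$. It has the form $\xi=N_\nu\cE_{\bar\nu}^*Mf$ with $|N_\nu|\lesssim|\nu|^{-1}$.

The function $\phi=(T_D-\nu^2)^{-1}f+\cE_\nu\xi$ satisfies $t_\nu(\phi,\psi)=(Mf,\psi)$ for $\psi\in\cY_D$ and for $\psi\in\cE_{\bar\nu}\Xi$. So $T-\nu^2$ is onto, and it is invertible because $T^{-1}$ is compact. Since $\dist(\nu^2,[0,\infty))\ge\beta^2$, this proves (a) for $|\Im\nu|\ge\beta$, together with the formula in (b).

On the lines $|\Im\nu|=\beta$, each entry of $\cE_\nu^*f$ is a linear combination, with bounded coefficients, of the Fourier transforms at $\pm\Re\nu$ of the functions $e^{\pm\beta x}f(\theta_i+x)$, $0<x<l$. So \eqref{eq:square} follows from Plancherel's theorem.

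Finally, let $0\le\Re\nu\le\alpha$ and $|\Im\nu|\le\beta$. Then $-\nu^2=(\Im\nu)^2+O(\alpha(\alpha+\beta))$. Hence $\Re t_\nu(\phi,\phi)\gtrsim\|\phi'\|^2$ on $\cY$ if $\alpha$ is small. The same argument applies to $T_D$, and this completes the proof of (a).
\end{proof}

\begin{theorem}[Resolvent estimate at a cross point]\label{thm:cone}
For $F\in L^2(\R^2;\C^n)$ there is $U\in\bW$, depending linearly on $F$, such that
\[
\mathcal B(U,W):=(M\nabla U,\nabla W)-z^2(MU,W)=(F,W)\quad\text{for all }W\in\bW
\]
and $\en U\lesssim(k/\eps)\|F\|$. All integrals here are over $\R^2$.
\end{theorem}
\begin{proof}
By inverting a principal submatrix of $M$ on each sector, we may take the right-hand side to be $(MF,W)$ with $F\in L_r^2\otimes\cH$. By density, it is enough to consider finite sums of products $g\otimes f$, where $f\in\cH$ is smooth and vanishes near the nodes. Such $f$ satisfy $T^jf=T_D^jf=(-1)^jf^{(2j)}$. For $F=g\otimes f$, put
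\begin{equation}\label{eq:U}
U=\frac1{\pi\ri}\int_{\partial\cD}G_\nu g\otimes\phi_\nu\,\frac{d\nu}{\nu^3},\qquad\phi_\nu=(\nu^2-T)^{-1}T^2f,
\end{equation}
with $\partial\cD$ positively oriented, and extend this definition linearly. By Lemma \ref{lem:angular}(a) and \eqref{eq:M}, $\phi_\nu=O(|\nu|)$ in $H^1(S^1)$. By Lemma \ref{lem:radial}, the integral therefore converges absolutely in $\bW$.

We check the equation. Every $W\in\bW$ satisfies $\|W/r\|\lesssim\|\nabla W\|$, by the Poincar\'e inequality in $\theta$. We may therefore use \eqref{eq:radial} on almost every ray, and the equation for $\phi_\nu$ on almost every circle. This gives
\[
\mathcal B(G_\nu g\otimes\phi_\nu,W)=(g\otimes M\phi_\nu,W)-\big(r^{-1}G_\nu g\otimes MT^2f,\,r^{-1}W\big).
\]
The last term is bounded and holomorphic on $\overline\cD$, so it contributes nothing to the integral. For the first term, substitute $\sigma=\nu^2$ and close the contour in the exterior of the image of $\cD$. By Lemma \ref{lem:angular}(a), the resolvent is bounded there, and the only singularity of the integrand is at $\sigma=0$. Hence
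\[
\frac1{\pi\ri}\int_{\partial\cD}\phi_\nu\frac{d\nu}{\nu^3}=-\operatorname*{Res}_{\sigma=0}\ \sigma^{-2}(\sigma-T)^{-1}T^2f=f .
\]
So $\mathcal B(U,W)=(MF,W)$.

Define $U_D$ by \eqref{eq:U} with $T_D$ in place of $T$. It vanishes on the rays $\theta=\theta_i$, and the same calculation gives $(\nabla U_D,\nabla W)-z^2(U_D,W)=(F,W)$ for all $W\in\bW$ that vanish on these rays. Taking $W=U_D$ and imaginary parts, we find that $\eps\|U_D\|\le\|F\|$.

Since $T$ and $T_D$ agree on $f$ and on $Tf$, we have $\Theta_\nu T^2f=\nu^4\Theta_\nu f$. So, for finite sums $F$,
\[
U-U_D=\frac1{\pi\ri}\int_{\partial\cD}(G_\nu\otimes\Theta_\nu)F\;\nu\,d\nu .
\]
On $\partial\cD$ we have $\|G_\nu\|_{L_r^2\to L_r^2}\lesssim1/\eps$. By Lemma \ref{lem:angular}(a), the contribution of the vertical segment has norm $\lesssim\|F\|/\eps$. By Lemma \ref{lem:angular}(b), the inner product of the remaining part with any $\Psi\in L^2(\R^2;\C^n)$ is
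\[
\lesssim\frac1\eps\int_{|\Im\nu|=\beta}\big\|(I\otimes\cE_{\bar\nu}^*)MF\big\|\,\big\|(I\otimes\cE_\nu^*)\Psi\big\|\,|d\nu|\ \lesssim\ \frac1\eps\|F\|\,\|\Psi\| .
\]
The last step uses the Cauchy--Schwarz inequality and \eqref{eq:square}, integrated with respect to $r\,dr$. Thus $\|U\|\lesssim\|F\|/\eps$. Finally, taking $W=U$ and using \eqref{eq:M} gives $\|\nabla U\|^2\lesssim k^2\|U\|^2+\|F\|\|U\|\lesssim(k/\eps)^2\|F\|^2$.
\end{proof}

Before assembling the local solutions, we introduce a comparison problem. Let $c_\lambda^+$ be the form \eqref{eq:c} with $a_\eps(u,v)$ replaced by $(u,v)_{1,tk}-\ri k(u,v)_\Gamma$, where $t\ge1$ is chosen in the next lemma. Once $t\sim1$ is fixed,
\begin{equation}\label{eq:diff}
|c_\lambda^+(U,W)-c_\lambda(U,W)|\lesssim k^2\|U\|\,\|W\| .
\end{equation}

\begin{lemma}[Comparison problem]\label{lem:ref}
There is $t\sim1$ such that, if $k\delta$ is sufficiently large, then $c_\lambda^+$ defines an isomorphism from $(\bV,\en\cdot)$ to its antidual, with inverse of norm $\lesssim1$. If also $kh\le1$, then the same holds on $\bV^h$.
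\end{lemma}
\begin{proof}
Let $\Pi_\ell$ be the $(\cdot,\cdot)_{1,tk}$-orthogonal projection from $H^1(\Omega)$ onto $\cV_\ell$ (or from $\cV^h$ onto $\cV_\ell^h$), and let $\Pi=\sum_\ell\Pi_\ell$. The pointwise Cauchy--Schwarz inequality gives
\[
\|\Pi v\|_{1,tk}^2\le\Lambda\sum_\ell\|\Pi_\ell v\|_{1,tk}^2=\Lambda(\Pi v,v)_{1,tk},
\]
so $\Pi\le\Lambda$. For a lower bound, write $v=\sum_\ell v_\ell$, with $v_\ell=\psi_\ell v$ in the continuous case and $v_\ell=I^h(\psi_\ell v)$ in the discrete case. In the latter case $|D^2(\psi_\ell v)|\lesssim\delta^{-1}|\nabla v|+\delta^{-2}|v|$ on each element $\tau$. The usual interpolation and inverse estimates then give $\|v_\ell-\psi_\ell v\|_{1,tk,\tau}\lesssim(h/\delta)\|v\|_{1,tk,\tau}$. Since $\sum_\ell\psi_\ell^2\le1$, in both cases
\[
\Big(\sum_\ell\|v_\ell\|_{1,tk}^2\Big)^{1/2}\le C_0\|v\|_{1,tk},\qquad C_0=1+O\big((k\delta)^{-1}\big),
\]
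uniformly in $t$. Hence $\|v\|_{1,tk}^2=\sum_\ell(\Pi_\ell v,v_\ell)_{1,tk}\le C_0(\Pi v,v)_{1,tk}^{1/2}\|v\|_{1,tk}$. For large $k\delta$, the spectrum of the self-adjoint operator $\Pi$ therefore lies in $[1-\gamma/2,\Lambda]$, and $1+\zeta-\zeta\Pi$ has an inverse of norm $\lesssim1$.

If the boundary term is omitted from $c_\lambda^+$, the equations with Riesz data $(b_0,\dots,b_N)$ reduce to
\[
u_\ell=b_\ell+\Pi_\ell u_0,\qquad(1+\zeta-\zeta\Pi)u_0=b_0+\zeta\sum_{\ell\ge1}b_\ell .
\]
So this form has an inverse that is bounded in $\|\cdot\|_{1,tk}$ independently of $t$. By \eqref{eq:trace}, the boundary term has norm $\lesssim1/t$. We fix $t$ large enough for a Neumann series to converge.
\end{proof}

\begin{theorem}[Stability at the continuous level]\label{thm:cont}
There is $C_1>0$ such that, if $\eps\delta\ge C_1k$, then $c_\lambda$ is stable on $\bV$ and defines an isomorphism from $\bV$ to its antidual.
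\end{theorem}
\begin{proof}
Let $F\in\bX$ and let $p$ be a vertex of $\cT^\delta$. Replace $\Omega$ and the $\Omega_\ell$ by their tangent cones at $p$; this changes nothing in the star of $p$. We claim that the resulting problem, with data $\chi_pF$, has a solution $U_p$ that depends linearly on $F$ and satisfies $\tn{U_p}\lesssim\|\chi_pF\|_\eps$. If $p\in\Gamma$, this follows from Remark \ref{rem:simple} and Lemma \ref{lem:coer}. If $p\notin\Gamma$, we apply Lemma \ref{lem:elim}, and then use Lemma \ref{lem:coer} for the components in $\cI$ and Theorem \ref{thm:cone} for those in $\cJ$. (On $\R^2$ we have $(F,W)_\eps=(\eps F,W)$ and $\tn U=\sqrt\eps\,k^{-1}\en U$.)

Put $\mathcal SF=\sum_p\chi_pU_p\in\bV$. Each element of $\cT^\delta$ has three vertices and $\sum_p\|\chi_pF\|_\eps^2=\|F\|_\eps^2$, so $\tn{\mathcal SF}\lesssim\|F\|_\eps$. Test the equation for $U_p$ with $\chi_pW$, sum over $p$, and use Lemma \ref{lem:comm}. This gives
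\[
|c_\lambda(\mathcal SF,W)-(F,W)_\eps|\lesssim\frac k{\eps\delta}\|F\|_\eps\|W\|_\eps\quad\text{for all }W\in\bV .
\]
By the Riesz theorem in the closure of $\bV$ in $\bX$, we have $c_\lambda(\mathcal SF,W)=((I+\mathcal R)F,W)_\eps$ for a linear operator $\mathcal R$ on $\bX$. If $C_1$ is large then $\|\mathcal R\|\le1/2$, and $U=\mathcal S(I+\mathcal R)^{-1}F$ is a solution with the required bound.

By \eqref{eq:diff} and Lemma \ref{lem:ref}, the operator defined by $c_\lambda$ is Fredholm of index zero. Its range contains the functionals $(F,\cdot)_\eps$, which are dense. It is therefore an isomorphism.
\end{proof}

We now pass to the finite-element spaces.

\begin{lemma}[Approximation]\label{lem:approx}
There is $s\in(0,1)$ with the following property. Let $k\delta$ be sufficiently large and $kh\le1$. If $F\in L^2(\Omega;\C^{N+1})$ and $c_\lambda^+(U,W)=(F,W)$ for all $W\in\bV$, then
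\[
\inf_{W_h\in\bV^h}\en{U-W_h}\lesssim h_s\|F\| .
\]
The same holds for the adjoint problem.
\end{lemma}
\begin{proof}
The adjoint problem is treated in the same way, with $P$ and $P'$ exchanged and $M^*$ in place of $M$. We first show that
\begin{equation}\label{eq:reg}
\|\omega^{1-s}D^2U\|_{L^2(\Omega\setminus\Sigma)}\lesssim\|F\| .
\end{equation}
For this we rescale lengths so that $k=1$. Then $\|U\|_{H^1}\lesssim\|F\|$ by Lemma \ref{lem:ref}.

Near $p\in\cP$ we use the hole-filling technique \cite{Wi}. Let $B_r=\{x\in\Omega:|x-p|<r\}$; the set $B_4$ lies in the star of $p$. Put $U=P\widetilde U$ as in Remark \ref{rem:simple}, and set
\[
E(r)=\|\nabla\widetilde U\|_{L^2(B_r)}^2,\qquad N_p=\|F\|_{L^2(B_4)}+\|U\|_{H^1(B_4)} .
\]
For $r\le2$, let $\chi$ be a cut-off function equal to $1$ on $B_r$ and $0$ outside $B_{2r}$, with $|\nabla\chi|\lesssim1/r$. Let $\xi$ be the constant vector whose $\cI$-components are the means of $\widetilde U$ over $B_{2r}\setminus B_r$, and whose $\cJ$-components are zero. Each $\cJ$-component of $\widetilde U$ vanishes on a sector of angle $\gtrsim1$. So the Poincar\'e inequality gives $\|\widetilde U-\xi\|_{L^2(B_{2r}\setminus B_r)}^2\lesssim r^2(E(2r)-E(r))$.

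The test function $\widetilde W=\chi^2(\widetilde U-\xi)$ is admissible, and $\|\widetilde W\|+\|\widetilde W\|_\Gamma\lesssim r^{1/2}\|\nabla\widetilde W\|\lesssim r^{1/2}N_p$. Using \eqref{eq:M} for the gradient term, and this bound for all other terms, we obtain
\[
E(r)\le C\big(E(2r)-E(r)\big)+Cr^{1/2}N_p^2,\quad\text{and so}\quad E(r)\le\frac C{C+1}E(2r)+r^{1/2}N_p^2 .
\]
Iteration gives $E(r)\lesssim r^{4s}N_p^2$ for some $s\in(0,1/8)$ depending only on $C$. Summing over dyadic annuli gives $\|\omega^{-s}\nabla U\|_{L^2(B_2)}\lesssim N_p$. The same bound holds for $\omega^{-s}U$, because $\omega^{-s}\in L^4(B_2)$ and $H^1\subset L^4$. Summing over $p$, we find that
\begin{equation}\label{eq:weighted}
\|\omega^{-s}\nabla U\|+\|\omega^{-s}U\|\lesssim\|F\| .
\end{equation}

Next, cover $\overline\Omega\setminus\cP$ by discs $D$ of radius $r$ whose doubles $2D$ have bounded overlap and satisfy $\omega\sim r$ on $2D$. We choose them so that $2D$ either misses $\Sigma\cup\Gamma$ or meets it in a diameter. By Remark \ref{rem:simple}, the system reduces on $2D$ to scalar equations for $-\Delta+t^2$. Each is posed on the disc, or on a half-disc with a homogeneous Dirichlet or impedance condition on the diameter. The standard local $H^2$ estimates, after scaling, give
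\[
\|D^2U\|_{L^2(D\cap\Omega\setminus\Sigma)}\lesssim\|F\|_{L^2(2D\cap\Omega)}+r^{-1}\|U\|_{H^1(2D\cap\Omega)} .
\]
(No term $r^{-2}\|U\|$ is needed. In the Dirichlet case one uses the Poincar\'e inequality. Otherwise one subtracts a constant, treating the impedance term as Neumann data.) Multiplying by $r^{1-s}$, squaring, summing and using \eqref{eq:weighted} proves \eqref{eq:reg}.

We return to the original scale. For $\tau\in\cT^h$, the definition of $h_s$ gives $\|D^2U\|_{L^1(\tau)}\le h_s\|\omega^{1-s}D^2U\|_{L^2(\tau)}$. In two dimensions, $W^{2,1}(\tau)$ embeds in $C(\overline\tau)\cap H^1(\tau)$. So $I^hU\in\bV^h$ is well defined, and the Bramble--Hilbert lemma gives $\|U-I^hU\|_{1,k,\tau}\lesssim(1+kh)\|D^2U\|_{L^1(\tau)}$. The result follows from \eqref{eq:reg}.
\end{proof}

\begin{lemma}[Stability at the discrete level]\label{lem:disc}
Let $k\delta$ be sufficiently large. Let $d=c_\lambda^+-Z$ be stable on $\bV$, where $|Z(U,W)|\lesssim k^2\|U\|\|W\|$. There is $c_1>0$ such that, if $(kh_s)^2\le c_1\eps/k^2$, then $d$ is stable on $\bV^h$ and
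\begin{equation}\label{eq:infsup}
\en{U_h}\lesssim\frac{k^2}\eps\sup_{0\ne W\in\bV^h}\frac{|d(U_h,W)|}{\en W}\quad\text{for all }U_h\in\bV^h .
\end{equation}
\end{lemma}
\begin{proof}
Let $\vartheta=k^2h_s/\sqrt\eps\le\sqrt{c_1}\le1$. Suppose that $d(U_h,W)=(F,W)_\eps$ for all $W\in\bV^h$. Define $U\in\bV$ by
\[
c_\lambda^+(U,W)=(F,W)_\eps+Z(U_h,W)\quad\text{for all }W\in\bV .
\]
Then $U_h$ is the Galerkin approximation of $U$ for the form $c_\lambda^+$, and it is quasi-optimal by Lemma \ref{lem:ref}. The part of $U$ due to $F$ has norm $\en\cdot\lesssim\|F\|_\eps$, and Lemma \ref{lem:approx} applies to the other part. So $E=U-U_h$ satisfies
\[
\en E\lesssim\|F\|_\eps+h_sk^2\|U_h\|\le\|F\|_\eps+\vartheta\tn{U_h} .
\]
The Aubin--Nitsche argument, with the adjoint case of Lemma \ref{lem:approx}, gives $\|E\|\lesssim h_s\en E$. Now
\[
d(U,W)=(F,W)_\eps-Z(E,W)\quad\text{and}\quad|Z(E,W)|\lesssim\vartheta\en E\|W\|_\eps\quad\text{for all }W\in\bV .
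\]
By stability on $\bV$ and \eqref{eq:norms},
\[
\tn{U_h}\le\tn U+\tn E\lesssim\|F\|_\eps+\en E\lesssim\|F\|_\eps+\vartheta\tn{U_h} .
\]
For small $c_1$ the last term can be absorbed. Since $\bV^h$ is finite-dimensional, this proves stability.

To prove \eqref{eq:infsup}, denote the supremum by $S$, and let $U_1\in\bV^h$ solve $c_\lambda^+(U_1,\cdot)=d(U_h,\cdot)$ on $\bV^h$. Then $\en{U_1}\lesssim S$ and $|d(U_h-U_1,W)|=|Z(U_1,W)|\lesssim k\eps^{-1/2}S\|W\|_\eps$. Stability and \eqref{eq:norms} give $\en{U_h-U_1}\lesssim(k^2/\eps)S$.
\end{proof}

By \eqref{eq:diff} and Theorem \ref{thm:cont}, Lemma \ref{lem:disc} applies to $d=c_\lambda$ under \eqref{eq:cond}. We next add the coarse solve. The idea is that, on slowly varying functions, $Q_\eps$ acts approximately as multiplication by $L(x)$.

\begin{lemma}[The coarse solve]\label{lem:coarse}
Assume \eqref{eq:cond}, with $C_1$ sufficiently large and $c_1$ sufficiently small, and let $\lambda\in\C$ satisfy $\dist(\lambda,[1,\Lambda+1])\ge\gamma$. If $v,b\in\cV^h$ and $(\lambda-Q_{\eps,H}-Q_\eps)v=b$, then $\en v\lesssim(k^2/\eps)\en b$.
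\end{lemma}
\begin{proof}
Put $\kappa=k^2/\eps$ and $\eta=(k\delta)^{-1/2}$, so that $\eta^2\le\kappa\eta^2\le1/C_1$. Let $y=Q_{\eps,H}v$. Inverse inequalities on the coarse mesh give
\begin{equation}\label{eq:inv}
\|\nabla y\|+k^{1/2}\|y\|_\Gamma\lesssim\eta k\|y\| .
\end{equation}

Let $\xi:\Omega\to\C^{N+1}$ be locally constant on $\Omega\setminus\Sigma$, with $|\xi|\lesssim1$ and $\xi_\ell=0$ outside $\Omega_\ell$. Let $\phi=\min\{1,k\dist(\cdot,\Sigma)\}$ and $Y(\xi)=I^h(\phi\,\xi y)\in\bV^h$. We claim that
\begin{equation}\label{eq:Y}
\|\nabla Y(\xi)\|+k\|Y(\xi)-\xi y\|+k^{1/2}\|Y(\xi)\|_\Gamma\lesssim\eta k\|y\| .
\end{equation}
Consider a coarse element $T$. The fine elements in $T$ on which $\phi\not\equiv1$ have total area $\lesssim\eta^2|T|$. The gradient of $\phi\,\xi y$ is $\lesssim k\|y\|_{L^\infty(T)}$ on these elements, and $\lesssim\delta^{-1}\|y\|_{L^\infty(T)}$ on the others. So \eqref{eq:Y} follows from the elementwise $W^{1,\infty}$ estimates for $I^h$, the bound $kh\le1$, and $|T|\,\|y\|_{L^\infty(T)}^2\sim\|y\|_{L^2(T)}^2$.

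For $x\notin\Sigma$ we have $K^x=K_{\cI\cI}$, which has a bounded inverse. With $e_0$ the unit vector of index $0$, put
\[
\widehat U=Y\big(\zeta(K^x)^{-1}e_0\big),\qquad\widehat W=Y\big(((K^x)^*)^{-1}e_0\big).
\]
By \eqref{eq:inv} and \eqref{eq:Y}, the gradient and boundary terms below are small, and the terms containing $z^2$ cancel up to a small error. So, for all $W\in\bV^h$,
\begin{equation}\label{eq:quasi}
|c_\lambda(\widehat U,W)-\zeta a_\eps(y,w_0)|+|c_\lambda(W,\widehat W)-a_\eps(w_0,y)|\lesssim\eta\en y\en W .
\end{equation}
Also $\en{\widehat U}+\en{\widehat W}\lesssim\en y$.

Let $U$ be as in \eqref{eq:link}, with $b+y$ in place of $b$, and let $E=U-\widehat U$ and $S=\en b+\eta\en y$. By \eqref{eq:quasi}, $|c_\lambda(E,W)|\lesssim S\en W$, and so $\en E\lesssim\kappa S$ by \eqref{eq:infsup}. Since $a_\eps(y,y)=a_\eps(v,y)$, the second estimate in \eqref{eq:quasi}, with $W=E$, gives
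\[
|a_\eps(y-\widehat u_0,y)|=|a_\eps(v-\widehat u_0,y)|\lesssim(1+\kappa\eta)S\en y .
\]
The $0$th entry of $\zeta(K^x)^{-1}e_0$ is $(\lambda-L(x))^{-1}$. So, by \eqref{eq:inv} and \eqref{eq:Y},
\[
a_\eps(y-\widehat u_0,y)=-z^2\int_\Omega\Big(1-\frac1{\lambda-L(x)}\Big)|y|^2+O\big(\eta\en y^2\big).
\]
The numbers $1-(\lambda-j)^{-1}$, $1\le j\le\Lambda$, lie in one open half-plane bounded by $\R$ if $\lambda\notin\R$. They are positive if $\lambda=\infty$ or $\lambda\in\R\setminus[1,\Lambda+1]$. By compactness, their convex hull is at distance $\gtrsim1$ from the origin. Therefore
\[
\en y\lesssim(1+\kappa\eta)\big(\en b+\eta\en y\big).
\]
For large $C_1$ the last term can be absorbed, giving $\en y\lesssim(1+\kappa\eta)\en b$. Finally,
\[
\en v\lesssim\en y+\kappa S\lesssim\big((1+\kappa\eta)^2+\kappa\big)\en b\lesssim\kappa\en b .\qedhere
\]
\end{proof}

We end this section with the pure Helmholtz problem. Fix the decomposition and a number $\mu>0$; hidden constants may now depend on both. Take $\gamma=1/2$, and introduce the \emph{auxiliary} absorption $\eps=\mu'k$, where $\mu'=\max\{\mu,C_1/\delta\}$ and $k\ge\mu'$. The analogue of \eqref{eq:c} is
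\[
d_\lambda(U,W):=a_\eps\Big((1+\zeta)u_0-\zeta\sum_{\ell=1}^Nu_\ell,\,w_0\Big)+\sum_{\ell=1}^N\big[a_{\mu k}(u_\ell,w_\ell)-a(u_0,w_\ell)\big].
\]
We have
\begin{equation}\label{eq:J}
d_\lambda(U,W)-c_\lambda(U,W)=\ri k\sum_{\ell=1}^N\big((\mu'-\mu)u_\ell-\mu'u_0,\,w_\ell\big)=(\mathcal MU,W)_\eps,
\end{equation}
where $\mathcal M$ is an operator on $\bX$, independent of $\lambda$, with $\|\mathcal M\|\lesssim1$. The segment $\zeta\in[-1,0]$ corresponds to $\lambda\in(-\infty,0]\cup\{\infty\}$.

\begin{theorem}[Stability without absorption]\label{thm:dstab}
There is $\gamma'>0$, independent of $k$, such that if $\dist(\zeta,[-1,0])\le\gamma'$, then $\lambda\in\mathcal Z$ and $d_\lambda$ is stable on $\bV$.
\end{theorem}
\begin{proof}
First let $\zeta=-\theta$ with $0\le\theta\le1$, and suppose that $d_\lambda(U,W)=(F,W)_\eps$ for all $W\in\bV$. We show that
\begin{equation}\label{eq:apriori}
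\|U\|_\eps\lesssim\|F\|_\eps .
\end{equation}
Put $v=\sum_{\ell\ge1}u_\ell$, $y=(1-\theta)u_0+\theta v$ and $e=u_0-v$. The equation tested with $w_0$ reads $a_\eps(y,w_0)=(F_0,w_0)_\eps$, so $\|y\|_\eps\le\|F\|_\eps$. Since $a(y,w)=a_\eps(y,w)+\ri\eps(y,w)$ and $a(w,y)=\overline{a(y,w)}-2\ri k(w,y)_\Gamma$, it follows that
\[
|a(y,w)|+|a(w,y)|\lesssim\|F\|_\eps\|w\|_\eps\quad\text{for all }w\in H^1(\Omega).
\]
From $u_0=y+\theta e$ and $v=y-(1-\theta)e$ we obtain
\[
a(u_0,v)=a(y,v)+\theta a(e,y)-\theta(1-\theta)a(e,e).
\]
Testing with $W=(0,u_1,\dots,u_N)$ therefore gives
\[
\Big|\sum_{\ell\ge1}a_{\mu k}(u_\ell,u_\ell)+\theta(1-\theta)a(e,e)\Big|\lesssim\|F\|_\eps\|U\|_\eps .
\]
All terms on the left have non-positive imaginary part. Hence
\begin{equation}\label{eq:local}
\sum_{\ell\ge1}\|u_\ell\|_\eps^2\lesssim\|F\|_\eps\|U\|_\eps .
\end{equation}

To bound $u_0$, let $w$ solve $a(\cdot,w)=(\cdot,u_0)_\eps$ on $H^1(\Omega)$. Then $\overline w$ solves the pure Helmholtz problem with data $f=\eps\overline{u_0}$ and $g=k\overline{u_0}$. Theorem \ref{thm:melenk} gives $\en w\lesssim k^{1/2}\|u_0\|_\eps$, and the imaginary part of $a(w,w)$ gives $k\|w\|_\Gamma^2\le\|w\|_\eps\|u_0\|_\eps$. Together these imply $\tn w\lesssim\|u_0\|_\eps$. Testing with $W=(0,\psi_1w,\dots,\psi_Nw)$, we get
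\[
\|u_0\|_\eps^2=a(u_0,w)=\sum_{\ell\ge1}\big[a_{\mu k}(u_\ell,\psi_\ell w)-(F_\ell,\psi_\ell w)_\eps\big].
\]
By Lemma \ref{lem:comm}, $a_{\mu k}(u_\ell,\psi_\ell w)$ differs from $a(\psi_\ell u_\ell,w)=(\psi_\ell u_\ell,u_0)_\eps$ by $O(\|u_\ell\|_\eps\tn w)$. So $\|u_0\|_\eps\lesssim\|F\|_\eps+\sum_{\ell\ge1}\|u_\ell\|_\eps$. With \eqref{eq:local}, this proves \eqref{eq:apriori}.

Now let $\mathcal G_\zeta:\bX\to\bV\subset\bX$ be the solution operator for $c_\lambda$. It is compact on $\bX$. The function $U$ solves $d_\lambda(U,\cdot)=(F,\cdot)_\eps$ if and only if
\[
U=\mathcal G_\zeta\Phi\quad\text{for some }\Phi\in\bX\text{ with}\quad(I+\mathcal M\mathcal G_\zeta)\Phi=F .
\]
For $\zeta\in[-1,0]$, \eqref{eq:apriori} gives $\|\Phi\|_\eps=\|F-\mathcal MU\|_\eps\lesssim\|F\|_\eps$. By the Fredholm alternative, $I+\mathcal M\mathcal G_\zeta$ then has an inverse of norm $\lesssim1$.

The form $c_\lambda$ is affine in $\zeta$. So, by Theorem \ref{thm:cont}, $\mathcal G_\zeta$ is holomorphic, with $\|\mathcal G_\zeta\|_{\bX\to\bX}\lesssim1$, on a fixed neighbourhood of $[-1,0]$. By Cauchy's estimate, it is Lipschitz in $\zeta$ on a smaller neighbourhood, uniformly in $k$. A Neumann series now gives $\|(I+\mathcal M\mathcal G_\zeta)^{-1}\|\lesssim1$ for $\dist(\zeta,[-1,0])\le\gamma'$, with $\gamma'$ independent of $k$. Since $\tn{\mathcal G_\zeta\Phi}\lesssim\|\Phi\|_\eps$, the result follows.
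\end{proof}

\section{Matrices and convergence of GMRES}\label{sec:gmres}

Let $D_k$ be the Gram matrix of $(\cdot,\cdot)_{1,k}$ in the nodal basis of $\cV^h$. We identify finite-element functions with their coefficient vectors, so that $\|\cdot\|_{D_k}=\en\cdot$. As in \cite{GSV}, we consider GMRES in the inner product defined by $D_k$. If $Q$ is the left-preconditioned matrix, the preconditioned residuals satisfy $\|\br^m\|_{D_k}\le\|p(Q)\br^0\|_{D_k}$ for every polynomial $p$ of degree at most $m$ with $p(0)=1$. If the Jordan curve $\mathcal C$ encloses the spectrum of $Q$ and has the origin in its exterior, then
\begin{equation}\label{eq:dunford}
p(Q)=\frac1{2\pi\ri}\int_{\mathcal C}p(\lambda)(\lambda-Q)^{-1}d\lambda,\qquad
p(Q)Q^{-1}=\frac1{2\pi\ri}\int_{\mathcal C}\frac{p(\lambda)}\lambda(\lambda-Q)^{-1}d\lambda .
\end{equation}
We set $\Lambda_1=\Lambda$ and $\Lambda_2=\Lambda+1$.

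\begin{theorem}[Main result for the problem with absorption]\label{thm:main}
Let $\Omega$ be a convex polygon, let Assumption \ref{ass:dd} hold, and let the meshes be as in \S\ref{sec:dd}. Fix $\gamma\in(0,1)$. There are $s\in(0,1)$ and $C_1,c_1>0$, independent of $k$, $\eps$, $\delta$, $N$ and the mesh and subdomain diameters, such that the following holds for $j=1,2$. If $0<\eps\le k^2$ and \eqref{eq:cond} holds, then the spectrum of $B_{\eps,j}^{-1}A_\eps$ lies within distance $\gamma$ of $[1,\Lambda_j]$, and
\[
\big\|(\lambda-B_{\eps,j}^{-1}A_\eps)^{-1}\big\|_{D_k}\lesssim\frac{k^2}\eps\qquad\text{when}\quad\dist(\lambda,[1,\Lambda_j])\ge\gamma .
\]
\end{theorem}
\begin{proof}
For $j=1$, combine \eqref{eq:link} with \eqref{eq:infsup} for $d=c_\lambda$. The case $j=2$ is Lemma \ref{lem:coarse}.
\end{proof}

\begin{corollary}[GMRES convergence with absorption]\label{cor:gmres}
In the setting of Theorem \ref{thm:main}, fix $j\in\{1,2\}$ and
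\[
\frac{\sqrt{\Lambda_j}-1}{\sqrt{\Lambda_j}+1}<\rho<1 .
\]
There are $s$, $C_1$ and $c_1$ such that, under \eqref{eq:cond}, weighted GMRES for $B_{\eps,j}^{-1}A_\eps$ satisfies
\begin{equation}\label{eq:rate}
\|\br^m\|_{D_k}\lesssim\frac{k^2}\eps\,\rho^m\,\|\br^0\|_{D_k} .
\end{equation}
Suppose in addition that $j=1$, $f\in L^2(\Omega)$, $g\in L^2(\Gamma)$, and the initial guess is zero. Let $u_h$ be the finite-element solution and $\mathcal K^m$ the $m$th Krylov space. Then
\begin{equation}\label{eq:data}
\|\br^m\|_{D_k}+\min_{v\in\mathcal K^m}\en{u_h-v}\lesssim\rho^m\Big(\frac k\eps\|f\|+\Big(\frac k\eps\Big)^{1/2}\|g\|_\Gamma\Big).
\end{equation}
\end{corollary}

Up to a constant, the bracket in \eqref{eq:data} is the bound on $\en{u_h}$ given by Lemma \ref{lem:coer}.

\begin{proof}
Let $p_m$ be the Chebyshev polynomial of degree $m$ for $[1,\Lambda_j]$, normalised by $p_m(0)=1$. If $\gamma$ is small enough, depending on $\rho$, then $|p_m|\le2\rho^m$ on $\mathcal C=\{\lambda:\dist(\lambda,[1,\Lambda_j])=\gamma\}$. So \eqref{eq:rate} follows from \eqref{eq:dunford} and Theorem \ref{thm:main}.

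For \eqref{eq:data}, we have $\br^0=Q_\eps u_h$. Let $\lambda\in\mathcal C$ and $(\lambda-Q_\eps)v=\br^0$, so that $\lambda v=Q_\eps(v+u_h)$. Then $U=(v,Q_{\eps,1}(v+u_h),\dots,Q_{\eps,N}(v+u_h))$ satisfies
\begin{equation}\label{eq:rhs}
c_\lambda(U,W)=\sum_{\ell\ge1}\big[(f,w_\ell)+(g,w_\ell)_\Gamma\big]\quad\text{for all }W\in\bV^h .
\end{equation}
The right-hand side is $\lesssim(\eps^{-1/2}\|f\|+k^{-1/2}\|g\|_\Gamma)\|W\|_\eps$ in modulus. By stability on $\bV^h$ and \eqref{eq:norms}, $\en v$ is bounded by a multiple of the bracket in \eqref{eq:data}. The two formulas in \eqref{eq:dunford} now bound $p_m(Q_\eps)\br^0$ and $p_m(Q_\eps)u_h$. Finally, $u_h-p_m(Q_\eps)u_h\in\mathcal K^m$.
\end{proof}

\begin{theorem}[Main result for the pure Helmholtz problem]\label{thm:pure}
Fix a convex polygon $\Omega$, a decomposition satisfying Assumption \ref{ass:dd}, and $\mu>0$. There are $\rho,s\in(0,1)$ and $k_0,c_1>0$, independent of $k$ and $h$, with the following property. If $k\ge k_0$ and the fine mesh of \S\ref{sec:dd} satisfies $h_s^2k^3\le c_1$, then $A$ is invertible, and weighted GMRES for $B_{\mu k,1}^{-1}A$ satisfies
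\begin{equation}\label{eq:purerate}
\|\br^m\|_{D_k}\lesssim k\,\rho^m\,\|\br^0\|_{D_k} .
\end{equation}
For $L^2$ data and zero initial guess, it also satisfies
\[
\|\br^m\|_{D_k}+\min_{v\in\mathcal K^m}\en{u_h-v}\lesssim\rho^m\big(\|f\|+\|g\|_\Gamma\big).
\]
\end{theorem}
\begin{proof}
The matrix $B_{\mu k,1}^{-1}A$ represents $\widetilde Q=\sum_\ell\widetilde Q_\ell$, where $\widetilde Q_\ell v\in\cV_\ell^h$ is defined by $a_{\mu k}(\widetilde Q_\ell v,w)=a(v,w)$ for all $w\in\cV_\ell^h$. Let $\eps=\mu'k$ and $\gamma'$ be as in Theorem \ref{thm:dstab}. By \eqref{eq:diff} and \eqref{eq:J}, Lemma \ref{lem:disc} applies to $d_\lambda$ whenever $\dist(\zeta,[-1,0])\le\gamma'$.

If $(\lambda-\widetilde Q)v=b$, then $U=(v,\widetilde Q_1v,\dots,\widetilde Q_Nv)$ satisfies $d_\lambda(U,W)=\zeta a_\eps(b,w_0)$ on $\bV^h$. So \eqref{eq:infsup} gives $\|(\lambda-\widetilde Q)^{-1}\|_{D_k}\lesssim k$ on and outside the Jordan curve
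\[
\mathcal C=\{\lambda:\dist(\zeta,[-1,0])=\gamma'\}.
\]
This curve is independent of $k$ and $h$, and the origin lies in its exterior. In particular $\widetilde Q$, and hence $A$, is invertible.

By Runge's theorem, $1/\lambda$ can be approximated uniformly by polynomials on and inside $\mathcal C$. So there is a fixed polynomial $p$, of degree $n$ say, with $p(0)=1$ and $|p|\le1/2$ on $\mathcal C$. Using $p^{\lfloor m/n\rfloor}$ in \eqref{eq:dunford} gives \eqref{eq:purerate} with $\rho=2^{-1/n}$. The last estimate is proved in the same way as \eqref{eq:data}, because \eqref{eq:rhs} holds with $d_\lambda$ and $\widetilde Q_\ell$ in place of $c_\lambda$ and $Q_{\eps,\ell}$.
\end{proof}

\begin{corollary}[Right preconditioning]
Under the same hypotheses, \eqref{eq:rate} and \eqref{eq:purerate} hold for right preconditioning, with $D_k$ replaced by $D_k^{-1}$.
\end{corollary}
\begin{proof}
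The proofs above bound the norms of polynomials in the preconditioned matrix. The system matrices and the preconditioners \eqref{eq:B} are complex symmetric, so the right-preconditioned matrix is the transpose of the left-preconditioned one. Since $D_k$ is real and symmetric, $\|C^T\|_{D_k^{-1}}=\|C\|_{D_k}$ for every matrix $C$.
\end{proof}

\begin{remark}[Standard GMRES]
By equivalence of norms, \eqref{eq:rate} and \eqref{eq:purerate} also hold for GMRES in the Euclidean inner product, with an extra factor $\operatorname{cond}(D_k)^{1/2}$. This adds $O(\log\operatorname{cond}(D_k))$ to the bounds on the number of iterations.
\end{remark}

\section{Sharpness}\label{sec:sharp}

We give two short complements for the one-level method. The first makes quantitative the familiar fact that each iteration moves information by only one subdomain.

\begin{proposition}[Absorption is necessary]\label{prop:lower}
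Let $0<\eps\le k^2$, and suppose that $\Omega$ contains a closed disc of radius $3k/\eps$. There is a non-zero $f\in L^2(\Omega)$ such that, with $g=0$, the solution $u$ of \eqref{eq:bvp} and the Krylov spaces in \eqref{eq:data} satisfy
\[
\min_{v\in\mathcal K^m}\en{u-v}\gtrsim\frac k\eps\|f\|\qquad\text{for all }m\le\frac{k}{\eps\Hsub}
\]
on every fine mesh.
\end{proposition}
\begin{proof}
Put $R=k/\eps\ge1/k$ and place the origin at the centre of the disc. Let $w=e^{\ri zx_1}$. Since $\Im z\le\eps/(2k)$, we have $|w|\sim1$ on the disc. Let $f=\overline w$ for $|x|<R$ and $f=0$ elsewhere, so that $\|f\|\sim R$. Every $v\in\mathcal K^m$ is supported in $|x|\le R+m\Hsub\le2R$.

Let $\chi$ be a cut-off function at scale $R$, equal to $1$ for $|x|\le2R$ and $0$ for $|x|\ge3R$. The function $(\Delta+z^2)(\chi w)$ is supported in $2R\le|x|\le3R$ and has $L^2$ norm $\lesssim k$. Hence
\[
\|f\|^2=a_\eps(u,\chi\overline w)=-\int_\Omega(u-v)(\Delta+z^2)(\chi w)\lesssim k\|u-v\|\le\en{u-v}.\qedhere
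\]
\end{proof}

Since $u_h\to u$ as $h\to0$, no estimate of the form \eqref{eq:data} can hold uniformly along a sequence of such problems with $\eps\Hsub/k\to0$. For generous overlap, $\delta\sim\Hsub$, the order $k/\delta$ in \eqref{eq:cond} is therefore optimal for \eqref{eq:data}.

\begin{proposition}[The field of values contains the origin]
Let Assumption \ref{ass:dd} hold, and suppose that some edge of $\cT^\delta$ lies in the interior boundary of exactly one subdomain. If $\eps\delta/k$ and $k^2/\eps$ are sufficiently large then, for all sufficiently small $h$, the field of values of $B_{\eps,1}^{-1}A_\eps$ in the $D_k$ inner product contains the origin.
\end{proposition}
\begin{proof}
Choose coordinates centred at the midpoint of the edge so that this subdomain, $\Omega_1$ say, is given by $x_2>0$ in a disc $D$ of radius $\sim\delta$. We may assume that $q$ of the other subdomains contain $D$ and that the rest are disjoint from it. Let $\chi$ be a cut-off function at scale $\delta$, compactly supported in $D$ and equal to $1$ on the concentric disc of half the radius. Put
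\[
e=\chi\exp(-k|x_2|),\qquad w=\begin{cases}\chi\exp(\ri zx_2),&x_2>0,\\ e,&x_2\le0,\end{cases}\qquad y=w-e\in\cV_1 .
\]
Since $\Im z\sim\eps/k$, we have $\en w^2\sim k^3\delta/\eps$ and $\en e^2\sim k\delta$. So $\en y\sim\en w$ and $\en e\lesssim(\sqrt\eps/k)\en y$. In $x_2>0$, the function $(\Delta+z^2)w$ has $L^2$ norm $\lesssim\delta^{-1}\en y$. Lemma \ref{lem:coer} and \eqref{eq:norms} therefore give $\en{Q_{\eps,1}w}\lesssim\frac k{\eps\delta}\en y$. For small $h$, these bounds remain true when $e$, $w$ and $y$ are replaced by their nodal interpolants, and we make this replacement.

For $t\in\C$, let $v_t=y+te=(1-t)y+tw$. Then $Q_\eps v_t=qv_t+(1-t)y+tQ_{\eps,1}w$. So, uniformly for $|t-q-1|\le1$,
\[
\frac{(Q_\eps v_t,v_t)_{1,k}}{\en y^2}=q+1-t+O\Big(\frac{\sqrt\eps}k+\frac k{\eps\delta}\Big).
\]
The left-hand side is continuous in $t$, and it winds once around the origin on the circle $|t-q-1|=1$. It therefore vanishes at some $t$ inside this circle, and $v_t\ne0$ there.
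\end{proof}

\begin{thebibliography}{99}

\bibitem{BDG} L.~Bruneau, J.~Derezi\'nski and V.~Georgescu, \emph{Homogeneous Schr\"odinger operators on half-line}, Ann. Henri Poincar\'e 12 (2011), 547--590.

\bibitem{CW} X.-C.~Cai and O.~B.~Widlund, \emph{Domain decomposition algorithms for indefinite elliptic problems}, SIAM J. Sci. Statist. Comput. 13 (1992), 243--258.

\bibitem{CDFGL} T.~Chaumont-Frelet, V.~Dolean, M.~Fry, I.~G.~Graham and M.~Langer, \emph{Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method}, arXiv:2605.31552.

\bibitem{CT} J.~Cheeger and M.~Taylor, \emph{On the diffraction of waves by conical singularities. I}, Comm. Pure Appl. Math. 35 (1982), 275--331.

\bibitem{DJNT} V.~Dolean, P.~Jolivet, F.~Nataf and P.-H.~Tournier, \emph{A guided tour of modern domain decomposition: from Schwarz iterations to robust preconditioners and HPC implementations}, arXiv:2605.24982.

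\bibitem{EVO} Y.~A.~Erlangga, C.~Vuik and C.~W.~Oosterlee, \emph{On a class of preconditioners for solving the Helmholtz equation}, Appl. Numer. Math. 50 (2004), 409--425.

\bibitem{FW} X.~Feng and H.~Wu, \emph{Discontinuous Galerkin methods for the Helmholtz equation with large wave number}, SIAM J. Numer. Anal. 47 (2009), 2872--2896.

\bibitem{GGGLS2} J.~Galkowski, S.~Gong, I.~G.~Graham, D.~Lafontaine and E.~A.~Spence, \emph{Convergence of overlapping domain decomposition methods with PML transmission conditions applied to nontrapping Helmholtz problems}, arXiv:2404.02156.

\bibitem{GST} J.~Galkowski, E.~A.~Spence and P.-H.~Tournier, \emph{Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation}, arXiv:2610.11774.

\bibitem{GGS} M.~J.~Gander, I.~G.~Graham and E.~A.~Spence, \emph{Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?}, Numer. Math. 131 (2015), 567--614.

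\bibitem{GGGLS} S.~Gong, M.~J.~Gander, I.~G.~Graham, D.~Lafontaine and E.~A.~Spence, \emph{Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation}, Numer. Math. 152 (2022), 259--306.

\bibitem{GGS21} S.~Gong, I.~G.~Graham and E.~A.~Spence, \emph{Domain decomposition preconditioners for high-order discretizations of the heterogeneous Helmholtz equation}, IMA J. Numer. Anal. 41 (2021), 2139--2185.

\bibitem{GS} I.~G.~Graham and E.~A.~Spence, \emph{Theory of two-level Schwarz preconditioners with piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation}, arXiv:2501.15976.

\bibitem{GSV} I.~G.~Graham, E.~A.~Spence and E.~Vainikko, \emph{Domain decomposition preconditioning for high-frequency Helmholtz problems with absorption}, Math. Comp. 86 (2017), 2089--2127; arXiv:1507.02097.

\bibitem{GSZ} I.~G.~Graham, E.~A.~Spence and J.~Zou, \emph{Domain decomposition with local impedance conditions for the Helmholtz equation with absorption}, SIAM J. Numer. Anal. 58 (2020), 2515--2543.

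\bibitem{GO} M.~Griebel and P.~Oswald, \emph{On the abstract theory of additive and multiplicative Schwarz algorithms}, Numer. Math. 70 (1995), 163--180.

\bibitem{KOD} L.~Knockaert, F.~Olyslager and D.~De Zutter, \emph{The diaphanous wedge}, IEEE Trans. Antennas Propag. 45 (1997), 1374--1381.

\bibitem{Me} J.~M.~Melenk, \emph{On generalized finite element methods}, PhD thesis, University of Maryland, 1995.

\bibitem{DLMF} F.~W.~J.~Olver, D.~W.~Lozier, R.~F.~Boisvert and C.~W.~Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{TE} L.~N.~Trefethen and M.~Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.

\bibitem{Wi} K.-O.~Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. 5 (1971), 299--308.

\end{thebibliography}

\end{document}
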